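# On the Hardness of Chvátal Closures for Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *matroid parity* (MP) problem has a standard linear relaxation, given by the projected rank inequalities. Kaparis, Letchford and Mourtos showed that its elementary closure is always described by $\{0,\frac12\}$-cuts, which generalise the blossom inequalities. We show that this analogy with matching does not extend to algorithms. The following hold even for matroids that are both graphic and transversal, with connected components of at most nine elements: (i) separating the $\{0,\frac12\}$-cuts is strongly $\mathcal{NP}$-hard; (ii) for every fixed $k\ge1$, it is $\mathcal{NP}$-hard to distinguish a point that violates a $\{0,\frac12\}$-cut from a point in the $k$th Chvátal closure; (iii) linear optimisation over any family of rational polytopes lying between the first and the $k$th closure is $\mathcal{NP}$-hard under Turing reductions; (iv) results (ii) and (iii) extend to the closures of Vande Vate's stronger relaxation. On the same instances, one can optimise over both the standard relaxation and its integer hull in polynomial time.

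## 1 Introduction

Two facts make cutting planes work well for matching. One round of Chvátal–Gomory cuts, namely the blossom inequalities, yields the integer hull [3, 7], and these cuts can be separated in polynomial time [15]. Kaparis, Letchford and Mourtos [12] showed that the first round of cuts for the matroid parity problem also consists of blossom inequalities, in a suitable sense. This paper asks whether these cuts, or some larger class of cuts of bounded rank, can still be separated efficiently.

We first fix some notation. An instance of the *matroid parity* (MP) problem consists of a matroid $M$, with ground set $F$ and rank function $r_M$, and a partition $\mathcal L$ of $F$ into $n$ independent pairs, called *lines*. A set of lines is feasible if its union is independent. The *MP polytope* $\mathscr P_M\subset\mathbb R^{\mathcal L}$ is the convex hull of the incidence vectors of the feasible sets. It is the integer hull of the polytope $\mathscr P_0$ defined by

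$$\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell\le r_M(S)\qquad\forall S\subseteq F,\tag{1}$$

$$-y_\ell\le0\qquad\forall \ell\in\mathcal L.\tag{2}$$

Given $y$, we write $x$ for the vector in $\mathbb R^F$ with $x_i=y_\ell$ for $i\in\ell$. The *projected rank* inequality (1) then reads $x(S)\le r_M(S)$. We write $\mathscr P_k$ for the $k$th Chvátal closure of $\mathscr P_0$, and $\mathscr P_{1/2}$ for its $\{0,\frac12\}$-closure (see Section 2.1).

It is shown in [12] that $\mathscr P_1=\mathscr P_{1/2}$ for every matroid, and that only laminar families of rank inequalities are needed to derive the cuts. If $M$ is laminar, then $\mathscr P_1=\mathscr P_M$, and this polytope is affinely congruent to a perfect $b$-matching polytope, so separation is easy. If $M$ is a gammoid, then $\mathscr P_M$ is still a projection of a perfect matching polytope. These results suggest that $\mathscr P_1$ might be tractable, at least for gammoids.

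For general integer programs, separation is $\mathcal{NP}$-hard for the $\{0,\frac12\}$-closure [2, 14] and for the elementary closure [8]. Such hardness is known even for specially constructed polytopes whose integer hull is empty [5, 6] or a simplex [1]. Those reductions choose the constraint matrix freely, and so do not apply to the system (1)–(2). For matroid parity itself, there are lower bounds on integrality gaps and on Sherali–Adams rank [13], but we know of no earlier hardness result for a closure.

We prove that, for every fixed $k\ge1$, it is strongly $\mathcal{NP}$-hard to distinguish points outside $\mathscr P_{1/2}$ from points inside $\mathscr P_k$. The matroids used are graphic and transversal, hence gammoids, and their components have at most nine elements. For these matroids, the two ends of the chain

$$\mathscr P_0\supseteq\mathscr P_1\supseteq\mathscr P_2\supseteq\cdots\supseteq\mathscr P_M$$

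are tractable, while each fixed term in between is $\mathcal{NP}$-hard. Thus, unless $\mathcal P=\mathcal{NP}$, the description of $\mathscr P_1$ in [12] cannot be turned into a polynomial-time separation algorithm. This remains so if the $\{0,\frac12\}$-cuts are replaced by any larger class of inequalities of bounded Chvátal rank.

Section 2 gives the necessary background. Section 3 turns a system of linear equations into an MP instance, and Section 4 relates the cuts for that instance to approximate solutions of the system. Section 5 contains the hardness results, and Section 6 extends them to the relaxation of Vande Vate [18].

## 2 Background

### 2.1 Closures

Let $R$ be a rational polytope. Its *elementary closure* is the set of points satisfying

$$\alpha y\le\lfloor\max\{\alpha y':y'\in R\}\rfloor$$

for all integral vectors $\alpha$. We set $R_0=R$ and let $R_{k+1}$ be the elementary closure of $R_k$. Each $R_k$ is a rational polytope containing the integer points of $R$, and the operation preserves inclusion. An inequality has *Chvátal rank* at most $k$ if it is valid for $R_k$.

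Suppose that some of the inequalities (1)–(2) sum to an inequality with even left-hand side coefficients and an odd right-hand side. Dividing by two and rounding down gives a *$\{0,\frac12\}$-cut* [2]. If $\sigma(y)$ denotes the total slack of the chosen inequalities at $y$, then the slack of the cut at $y$ is $(\sigma(y)-1)/2$. Adding all such cuts to $\mathscr P_0$ gives $\mathscr P_{1/2}$.

### 2.2 Linear congruences

Our reduction starts from the following result of Håstad [11], stated in the gap form established by his proof.

**Theorem 1 (Håstad)** *Fix a prime $p$ and a real $\eta>0$ with $1/p+\eta<1-\eta$. Given a list of linear congruences modulo $p$, each in three unknowns, it is $\mathcal{NP}$-hard to distinguish the following cases: some assignment satisfies at least a fraction $1-\eta$ of the list; no assignment satisfies more than a fraction $1/p+\eta$.*

### 2.3 The fan

The *fan* is the graph obtained from the path on the nodes $1,2,3,4,5$ by joining a new node $o$ to each of them. We use the same name for its cycle matroid. Its nine edges are partitioned into the *blocks*

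$$B_1=\{o1,12\},\quad B_2=\{o2\},\quad B_3=\{23,o3\},\quad B_4=\{34,o4\},\quad B_5=\{45,o5\}.$$

We write $B[i,j]$ for $B_i\cup\dots\cup B_j$. The *profile* of an edge set $J$ is the vector $(|J\cap B_1|,\dots,|J\cap B_5|)$.

**Lemma 1** *The fan is a transversal matroid. For $i\le2\le j$, the set $B[i,j]$ has rank $j-i+1$. A set is independent if its profile is $(1,1,1,1,1)$ or one of*

$$(1,1,1,0,2),\ (1,1,1,1,0),\ (1,0,2,1,1),\ (1,1,0,2,1),\ (2,0,1,1,1),\ (0,1,1,1,1).$$

**Proof.** An edge set is a forest if and only if its edges can be assigned to distinct end-nodes other than $o$. Indeed, given a forest, root each component, using $o$ as the root of its own component, and assign each edge to its end further from the root. Conversely, every cycle passes through $o$, and so has more edges than available nodes. Hence the fan is transversal.

For $i\le2\le j$, the set $B[i,j]$ is the edge set of the connected subgraph induced by $o,i,\dots,j$. This gives its rank.

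For the last claim, assign each edge of $B_i$ to node $i$, with one exception: if the set contains two edges of a block, assign the path edge to its other end. For $B_1,B_3,B_4,B_5$, that end is $2,2,3,4$, respectively. In each listed profile, the block of that end is unused. □

**Definition 1** *A 'fan sum' is a direct sum of fans and of rank-one uniform matroids with at most four elements.*

**Proposition 1** *Every fan sum is graphic and transversal. For a fan sum with any set of lines, $\mathscr P_0$ is described by $O(n)$ inequalities, and both optimisation and separation over $\mathscr P_M$ can be done in polynomial time.*

**Proof.** Both classes of matroids are closed under direct sums. Each inequality (1) is a sum of inequalities (1) for subsets of single components, and there are $O(n)$ of these. Optimisation over $\mathscr P_M$ reduces to weighted matching for any explicitly presented gammoid [17]. Separation then follows by the ellipsoid method [10]. □

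## 3 MP polytopes from addition systems

**Definition 2** *An 'addition system' has variables $\phi_z$, indexed by a finite set $V$ with a distinguished index $0$, and a list of $m\ge 1$ equations of the form $\phi_a+\phi_b=\phi_c$. The indices $a,b,c$ need not be distinct, and equations may be repeated. The 'defect' of a vector $\phi\in\mathbb Z^V$ is*

$$\rho(\phi)=\frac1m\sum|\phi_a+\phi_b-\phi_c|,$$

*where the sum is over the list.*

Given an addition system, we build a graph $G$ consisting of one odd cycle $C_z$, of length at least three, for each $z\in V$. For each occurrence of $\phi_z$ in the list, $C_z$ has a separate node, called a *port*. For $z\ne0$, the cycle $C_z$ shares exactly one node $j_z$ with $C_0$. The nodes $j_z$ are distinct and are not ports, and the cycles are otherwise disjoint. A total of $O(m+|V|)$ nodes suffices.

Each edge of $G$ becomes a line, whose two elements are its half-edges. Let $F_v$ be the set of half-edges at a node $v$. The matroid $M$ is the direct sum of the following components.

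- For each node $v$ that is not a port, we take the rank-one uniform matroid on $F_v$.
- For each equation $\phi_a+\phi_b=\phi_c$, let $v,v',v''$ be its ports on $C_a,C_b,C_c$. We take a fan in which $B_5=F_v$, $B_3=F_{v'}$ and $B_1=F_{v''}$.
- In each such fan, the three remaining elements $o2$, $34$ and $o4$ are paired with three new coloops. We call the resulting lines $e$, $f$ and $g$, respectively.

Then $M$ is a fan sum. Each line is independent, since $M$ has no loops and the fan has no parallel elements.

By the *blocks of $M$* we mean the blocks of its fans, the sets $F_v$ for non-ports $v$, and the single coloops. They partition $F$. By Lemma 1, every set with at most one element in each block is independent.

**Example 1** For the single equation $\phi_1+\phi_1=\phi_0$, we can take $G$ to be two triangles with a common node. Then $M$ consists of one fan, two parallel classes of sizes four and two, and three coloops. There are nine lines.

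We now define some points. For each $z\in V$, deleting the nodes of $C_z$ from $G$ leaves a graph with a perfect matching. To obtain one, match each path $C_u-j_u$ with $u\notin\{0,z\}$ and, if $z\neq0$, also the path $C_0-j_z$. Let $Y^z\in\mathbb R^{\mathcal L}$ take the value $\frac12$ on the edges of $C_z$, the value $1$ on this matching and on all lines $e$ and $f$, and the value $0$ elsewhere. At $Y^z$, we have $x(F_v)=1$ for every node $v$, and $x(B_i)=1$ for every block of every fan.

For a port $v$ on $C_z$, let $h(v)$ be the vector supported on $C_z$ whose entries alternate between $+\frac12$ and $-\frac12$ around the cycle, starting and ending with $+\frac12$ at $v$. The vectors $Y^z\pm h(v)$ are binary. They give $v$ degree $2$ and $0$, respectively, and give every other node of $G$ degree $1$.

Each equation gives rise to the six binary points in Table 1, where $\mathbf 1_\ell$ denotes a unit vector.

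| Point | Definition | Profile in the fan of the equation |
|---|---|---|
| $X^1$ | $Y^a+h(v)-\mathbf 1_f$ | $(1,1,1,0,2)$ |
| $X^2$ | $Y^a-h(v)$ | $(1,1,1,1,0)$ |
| $X^3$ | $Y^b+h(v')-\mathbf 1_e$ | $(1,0,2,1,1)$ |
| $X^4$ | $Y^b-h(v')+\mathbf 1_g$ | $(1,1,0,2,1)$ |
| $X^5$ | $Y^c+h(v'')-\mathbf 1_e$ | $(2,0,1,1,1)$ |
| $X^6$ | $Y^c-h(v'')-\mathbf 1_f+\mathbf 1_g$ | $(0,1,1,1,1)$ |

Table 1: The six points associated with the equation $\phi_a+\phi_b=\phi_c$.

**Lemma 2** *Each $Y^z$ lies in $\mathscr P_0$. For each equation, the points $X^1,\dots,X^6$ lie in $\mathscr P_M$ and satisfy*

$$X^1+X^2+X^3+X^4-X^5-X^6=2Y^a+2Y^b-2Y^c.\tag{3}$$

**Proof.** At $Y^z$, every block $B$ of $M$ has $x(B)\le1$. So $x$ is a convex combination of incidence vectors of sets with at most one element in each block, and therefore satisfies (1).

The elements selected by $X^i$ in the fan of the equation are independent by Lemma 1. In every other component, $X^i$ selects at most one element of each block. Hence $X^i\in\mathscr P_M$.

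In (3), the terms $h(\cdot)$ cancel in pairs. The unit vectors contribute $-\mathbf 1_e-\mathbf 1_f+\mathbf 1_g$ both to $X^1+\dots+X^4$ and to $X^5+X^6$. □

Let $\bar X\in\mathscr P_M$ be the average of the $6m$ points obtained from all the equations. We will study the segment

$$y(t)=(1-t)\bar X+tY^0\qquad(0\le t\le1),$$

which is contained in $\mathscr P_0$.

## 4 Cuts and approximate solutions

We first show that every valid integral inequality that is nearly tight at $\bar X$ encodes an approximate solution of the addition system.

**Lemma 3** *Let $\alpha y\le\beta$ be valid for $\mathscr P_M$, with $\alpha$ and $\beta$ integral, and let $s(y)=\beta-\alpha y$. Then the vector $\phi$ given by $\phi_z=-2s(Y^z)$ is integral, and $s(\bar X)\ge\rho(\phi)/6$.*

**Proof.** The vector $\phi$ is integral because each $Y^z$ is half-integral. The coefficients on each side of (3) sum to two, so we may apply the affine function $s$ to obtain

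$$s(X^1)+\dots+s(X^4)-s(X^5)-s(X^6)=-(\phi_a+\phi_b-\phi_c).$$

The six slacks are non-negative, so their sum is at least $|\phi_a+\phi_b-\phi_c|$. Now sum over the equations and divide by $6m$. □

When $\phi$ is binary and $\phi_0=1$, this bound is attained by a single $\{0,\frac12\}$-cut.

**Lemma 4** *Let $\phi\in\{0,1\}^V$ with $\phi_0=1$. There is a $\{0,\frac12\}$-cut, with left-hand side coefficients in $\{0,1,2,3\}$, whose slack is $-\frac12$ at $Y^0$ and $\rho(\phi)/6$ at $\bar X$.*

**Proof.** Let $H$ be the set of nodes on the cycles $C_z$ with $\phi_z=1$. For each equation $\phi_a+\phi_b=\phi_c$, whether or not $\phi$ satisfies it, define

$$(w_1,\dots,w_5)=\big(\phi_c,\ \ 2\max\{\phi_a+\phi_b,\phi_c\},\ \ 2\phi_a+\phi_b,\ \ 2\phi_a,\ \ \phi_a\big).$$

Since $w_1\le w_2$ and $w_2\ge w_3\ge w_4\ge w_5$, each level set $\{i:w_i\ge\tau\}$, for $\tau=1,\dots,w_2$, is an interval containing $2$. These intervals are distinct. Indeed, if $w_2=2$, then one of $w_1,w_3,w_5$ equals $1$, and if $w_2=4$, then $(w_3,w_4,w_5)=(3,2,1)$.

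We add together the following inequalities:

1. $x(F_v)\le1$, for each non-port $v\in H$;
2. $-y_\ell\le0$, for each edge $\ell$ of $G$ with exactly one end in $H$;
3. for each equation and each of its level sets $\{i,\dots,j\}$, the rank inequality for $B[i,j]$ in its fan.

By Lemma 1, the inequalities of type 3 for one equation sum to

$$\sum_{i=1}^5w_i\,x(B_i)\le\sum_{i=1}^5w_i.\tag{4}$$

The numbers $w_5,w_3,w_1$ have the parities of $\phi_a,\phi_b,\phi_c$, while $w_2$ and $w_4$ are even. So, in the sum of types 1 and 3, an element has an odd coefficient if and only if it is a half-edge at a node of $H$. After adding type 2, every line has an even coefficient, and this coefficient lies between $0$ and $6$.

Let $\sigma(y)$ be the total slack of the chosen inequalities. Those of type 1 are tight at all points $Y^z$ and $X^i$.

Since $\phi_0=1$, the edges of type 2 are the two edges of $C_u$ at $j_u$, for each $u$ with $\phi_u=0$. At $Y^z$, such a pair has total value $1$ if $u=z$, and $0$ otherwise. Adding $\pm h(v)$ for a port $v$ does not change this total. So type 2 contributes $1-\phi_z$ at $Y^z$, and also at each point $X^i$ built from $Y^z$.

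The inequality (4) is tight at all points $Y^z$, and at the points $X^i$ of all other equations. Put $D=\phi_a+\phi_b-\phi_c$. By Table 1, the slacks of (4) at the six points of its own equation are:

$$\begin{aligned}
X^1&:\ w_4-w_5=\phi_a, & X^2&:\ w_5=\phi_a,\\
X^3&:\ w_2-w_3=\phi_b+2\max\{-D,0\}, & X^4&:\ w_3-w_4=\phi_b,\\
X^5&:\ w_2-w_1=\phi_c+2\max\{D,0\}, & X^6&:\ w_1=\phi_c.
\end{aligned}$$

It follows that $\sigma(Y^0)=0$ and that, for each equation,

$$\sigma(X^1)=1,\qquad \sigma(X^1)+\dots+\sigma(X^6)=6+2|D|.$$

Since $X^1$ is integral and all left-hand side coefficients are even, $\sigma(X^1)=1$ shows that the right-hand side is odd. We therefore obtain a $\{0,\frac12\}$-cut. Its slack is $(\sigma-1)/2$, and $\sigma(\bar X)=1+\rho(\phi)/3$. □

**Example 2** An equation has two non-zero binary solutions. For $(\phi_a,\phi_b,\phi_c)=(1,0,1)$, the cut uses the chain $B[2,4]\subset B[1,5]$. For $(0,1,1)$, it uses the chain $B[2,2]\subset B[1,3]$. The sets $B[2,4]$ and $B[1,3]$ cross, so a laminar family can contain only one of the two chains. A separation algorithm has to make such choices consistently in all the fans.

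Finally, suppose that every approximate solution with $\phi_0>0$ has $\phi_0$ large. Then part of the segment survives several rounds of cuts. The technique of following a segment towards the integer hull is taken from Chvátal, Cook and Hartmann [4] and Rothvoß and Sanità [16].

**Lemma 5** *Let $k,p,T$ be positive integers, let $\mu=1/(6T+1)$, and suppose that $p\mu^k\ge3$. Suppose also that $\rho(\phi)\ge1/T$ for every $\phi\in\mathbb Z^V$ with $0<\phi_0<p$. If $R$ is a rational polytope containing $\mathscr P_M$ and $Y^0$, then $y(\mu^k)\in R_k$.*

**Proof.** We show by induction that $y(\mu^i)\in R_i$ for $i=0,\dots,k$. For $i=0$, the point is $Y^0$.

Let $i<k$ and $t=\mu^i$, and assume that $y(t)\in R_i$. Take an integral $\alpha$, let $\beta=\lfloor\max\{\alpha y:y\in R_i\}\rfloor$, and define $s$ and $\phi$ as in Lemma 3. That lemma applies, since $\alpha y\le\beta$ is valid for $\mathscr P_M$. We know that $s(y(t))>-1$, and must show that $s(y(\mu t))\ge0$. There are three cases.

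1. If $\phi_0\le0$, then $s$ is non-negative at both $Y^0$ and $\bar X$, and hence on the whole segment.

2. If $s(\bar X)\ge1/(6T)$, then $y(\mu t)=\mu\,y(t)+(1-\mu)\bar X$ gives
$$s(y(\mu t))>-\mu+\frac{1-\mu}{6T}=0.$$

3. Otherwise, $\phi_0>0$, and Lemma 3 gives $\rho(\phi)<1/T$. Hence $\phi_0\ge p$, and
$$s(y(t))=(1-t)s(\bar X)-\frac{t\phi_0}2\le\frac16-\frac32<-1.$$
So this case cannot occur. □

## 5 Hardness of the closures

Lemmas 4 and 5 reduce our task to a question about addition systems. To use Lemma 5, we need $p$ to exceed a large power of $T$. We achieve this by writing arithmetic modulo $p$ in binary, so that $T$ is only polylogarithmic in $p$.

**Lemma 6** *For every $k\ge1$, there are positive integers $p$ and $T$ such that $\varepsilon=(6T+1)^{-k}$ satisfies $p\varepsilon\ge3$, and it is $\mathcal{NP}$-hard to distinguish addition systems of the following two kinds:*

*(a) some $\phi\in\{0,1\}^V$ with $\phi_0=1$ has $\rho(\phi)\le\varepsilon$;*

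*(b) every $\phi\in\mathbb Z^V$ with $0<\phi_0<p$ has $\rho(\phi)\ge1/T$.*

**Proof.** For a prime $p$, let $d$ be the least integer with $2^d>3p^2$, and let $T=200d^2$. Since $T=O(\log^2p)$, we can fix $p$ so that $p\ge3(6T+1)^k$. We reduce from Theorem 1 with $\eta=\varepsilon/2$, noting that $1/p+\eta\le\frac12$.

*Adders.* Consider the three equations

$$\xi'+\gamma=\xi,\qquad \psi'+\gamma=\psi,\qquad \xi'+\psi'=\omega.$$

They imply $\xi+\psi=\omega+2\gamma$. For binary $\xi$ and $\psi$, they have a binary solution, with $\gamma=\xi\psi$. Thus they form a half adder. Two half adders, with one further equation that sums their carries, form a full adder. On binary inputs, at most one of these two carries is $1$, so the full adder also has a binary solution.

A *word* $W$ is a list of $d$ variables $W_0,\dots,W_{d-1}$, and its value is $[W]=\sum_i2^iW_i$. Let $\zeta$ be a variable forced to zero by the equation $\zeta+\zeta=\zeta$. An *adder* is a chain of $d$ full adders, with $\zeta$ as both the first carry-in and the last carry-out. It has $7d$ equations, two input words $W,W'$, and an output word $W''$. Every integral solution satisfies $[W]+[W']=[W'']$. Moreover, binary inputs with $[W]+[W']<2^d$ extend to a binary solution.

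We can multiply a word by a non-negative integer constant below $2^d$ using at most $2d$ adders. Start from the word $(\zeta,\dots,\zeta)$ and read the binary digits of the constant, most significant first. For each digit, double the current word, and add the input word if the digit is $1$. On binary inputs, no intermediate value exceeds the product.

*The system.* Introduce a word for each unknown in the list of congruences. Consider a congruence with coefficients $a_1,a_2,a_3$ and right-hand side $b$, all in $\{0,\dots,p-1\}$, and let $W^1,W^2,W^3$ be the words of its unknowns. Take a new variable $\zeta$ and a new word $Q$, and note that the word $(\phi_0,\zeta,\dots,\zeta)$ has value $\phi_0$. We impose

$$a_1[W^1]+a_2[W^2]+a_3[W^3]=b\,\phi_0+p\,[Q]\tag{5}$$

by computing both sides with adders, giving the two final adders the same output word.

This takes five multiplications and three further adders, and so at most $7d(10d+3)+1\le100d^2$ equations. By repeating $\zeta+\zeta=\zeta$, we make this *group* of equations have size exactly $100d^2$. Different groups share only $\phi_0$ and the words of the unknowns.

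*Case (a).* Suppose that an assignment with values in $\{0,\dots,p-1\}$ satisfies at least a fraction $1-\eta$ of the congruences. Write it in binary and set $\phi_0=1$.

For a satisfied congruence, the left-hand side of (5) is below $2^d$, and equals $b+pq$ for some integer $q$ with $0\le q<2^d$. Taking $[Q]=q$, we can satisfy its whole group with binary values. In the other groups, set the remaining variables to zero. At a binary vector, each equation has error at most $2$, so $\rho(\phi)\le2\eta=\varepsilon$.

*Case (b).* Suppose that no assignment satisfies more than half of the congruences. Let $\phi$ be integral with $0<\phi_0<p$. Then $\phi_0$ is invertible modulo $p$. Give the unknown with word $W$ the value $\phi_0^{-1}[W]$ modulo $p$.

If $\phi$ satisfies all equations in a group, then (5) holds, and the corresponding congruence is satisfied. So at least half of the groups contain an equation with error at least $1$. This gives $\rho(\phi)\ge1/(200d^2)=1/T$. □

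We now have everything needed for the main result.

**Theorem 2** *For every fixed $k\ge1$, there is a rational $\varepsilon>0$ for which the following problem is $\mathcal{NP}$-hard. The input is an MP instance on a fan sum with $n$ lines, and a point $y^*\in\mathscr P_0$ whose entries have a common denominator $O(n)$. The task is to distinguish between two cases:*

*(a) $y^*$ violates, by at least $\varepsilon/3$, a $\{0,\frac12\}$-cut with left-hand side coefficients in $\{0,1,2,3\}$;*

*(b) $y^*\in\mathscr P_k$.*

**Proof.** Take $p$, $T$ and $\varepsilon$ from Lemma 6. Given an addition system, construct the instance of Section 3 and let $y^*=y(\varepsilon)$. This takes polynomial time, and the integer $6m/\varepsilon=O(n)$ is a common denominator for $y^*$.

In case (a) of Lemma 6, the cut of Lemma 4 has slack at most

$$(1-\varepsilon)\frac{\varepsilon}{6}-\frac{\varepsilon}{2}\le-\frac{\varepsilon}{3}$$

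at $y^*$. In case (b), Lemma 5 with $R=\mathscr P_0$ gives $y^*\in\mathscr P_k$. □

**Corollary 1** *For fan sums, deciding whether a point of $\mathscr P_0$ violates a $\{0,\frac12\}$-cut is strongly $\mathcal{NP}$-complete. For every fixed $k\ge1$, separation is strongly $\mathcal{NP}$-hard for any class of inequalities that contains the $\{0,\frac12\}$-cuts and whose members have Chvátal rank at most $k$.*

**Proof.** Such a class has a violated member in case (a) of Theorem 2, and none in case (b).

For membership in $\mathcal{NP}$, take a violated $\{0,\frac12\}$-cut and split each rank inequality in its derivation into those for single components. Deleting two copies of the same inequality preserves all parities and does not increase the total slack. So a subset of the $O(n)$ inequalities of Proposition 1 serves as a certificate. □

The bound on the rank cannot be dropped unless $\mathcal P=\mathcal{NP}$, since the class of all valid inequalities can be separated in polynomial time by Proposition 1.

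**Corollary 2** *Fix $k\ge1$. For each MP instance on a fan sum, let $K$ be a rational polytope with $\mathscr P_k\subseteq K\subseteq\mathscr P_1$. Finding a point of $K$ that maximises a given linear function is $\mathcal{NP}$-hard under Turing reductions, even when the objective coefficients are integers bounded by a polynomial in $n$.*

**Proof.** We decide the problem of Theorem 2 by the method of Frank and Wolfe [9]. Put $\delta=\varepsilon/(9n)$ and $\lambda=\delta^2/(2n)$. In case (a), the violated cut has a normal vector of Euclidean length at most $3n$, so $y^*$ is at distance at least $\delta$ from $K$. In case (b), $y^*\in K$.

Start with $y=0\in K$ and repeat the following step. Let $u=y^*-y$, and stop if $\|u\|<\delta$. Otherwise, round each entry of $u/\lambda$ to a nearest integer, find a point $y'\in K$ that maximises this objective, and replace $y$ by $y+\lambda(y'-y)$. The point $y$ remains in $K$, so in case (a) the process never stops.

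In case (b), $y'$ is at least as good as $y^*$ for the rounded objective. As both points lie in the unit cube, $u(y'-y^*)\ge-n\lambda=-\delta^2/2$. Since $\|u\|\geq\delta$, we get $u(y'-y)\ge\delta^2/2$, and so

$$\|u-\lambda(y'-y)\|^2\le\|u\|^2-\lambda\delta^2+\lambda^2n=\|u\|^2-\frac{\delta^4}{4n}.$$

Initially $\|u\|^2\le n$, so the process stops after at most $4n^2/\delta^4$ updates. Running it for this polynomial number of updates distinguishes the two cases. □

## 6 Vande Vate's relaxation

One might suspect that the hardness comes from a weakness of the formulation (1)–(2). When $M$ is represented over a field, there is a stronger relaxation, namely the fractional matroid matching polytope of Vande Vate [18], taken with respect to the whole ambient space. Let $\langle\ell\rangle$ be the subspace spanned by the line $\ell$. Then this polytope is

$$\mathscr Q=\Big\{y\in\mathbb R_+^{\mathcal L}:\ \sum_{\ell\in\mathcal L}\dim(\langle\ell\rangle\cap U)\,y_\ell\le\dim U\ \text{ for all subspaces }U\Big\}.$$

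It satisfies $\mathscr P_M\subseteq\mathscr Q\subseteq\mathscr P_0$.

We use the usual representation of the graphic matroid of Section 3, over any field. It has one coordinate for each block. An element of a rank-one component is the unit vector of its block. In a fan whose blocks have unit vectors $u_1,\dots,u_5$, the edge $oi$ is $u_i$, and the edge joining $i$ and $i+1$ is $u_i-u_{i+1}$.

**Lemma 7** *With this representation, $Y^0\in\mathscr Q$.*

**Proof.** Order the coordinates so that, in each fan, the blocks appear in the order $B_2,B_1,B_3,B_4,B_5$. Then the last non-zero coordinate of each element is its own block.

For a subspace $U$, let $\Lambda(U)$ be the set of last non-zero coordinates of its non-zero vectors. Gaussian elimination gives $|\Lambda(U)|=\dim U$. The two elements of a line $\ell$ lie in different blocks, so $\Lambda(\langle\ell\rangle)$ consists of exactly those two blocks. Also,

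$$\Lambda(\langle\ell\rangle\cap U)\subseteq\Lambda(\langle\ell\rangle)\cap\Lambda(U).$$

Since $x(B)\le1$ at $Y^0$ for every block $B$, we obtain

$$\sum_{\ell\in\mathcal L}\dim(\langle\ell\rangle\cap U)\,Y^0_\ell\le\sum_{B\in\Lambda(U)}x(B)\le\dim U.\qquad\square$$

**Corollary 3** *For fan sums with their usual representation, Theorem 2 and Corollary 2 remain true with $\mathscr P_k$ replaced by $\mathscr Q_k$. In particular, for every fixed $k\ge1$, separation over $\mathscr Q_k$ is strongly $\mathcal{NP}$-hard.*

**Proof.** By Lemma 7, we may take $R=\mathscr Q$ in Lemma 5. The rest of both proofs is unchanged. For the last claim, note that $\mathscr Q_k\subseteq\mathscr P_1$. □

All of these results concern a fixed number of rounds of Chvátal–Gomory cuts. We leave open how fast $k$ may grow with $n$ in Theorem 2, and whether the split closures of $\mathscr P_0$ are also hard.
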